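# PRIOR-GUIDED IMPORTANCE WEIGHTING NEEDS BOTH OF ITS DENOMINATORS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-Guided Importance Weighting (PGIW) replaces inaccessible pretraining data by reweighted fine-tuning samples. Its theory divides the pretrained likelihood by that of a frozen fine-tuned model, whereas its algorithm divides by that of the model being trained. We ask whether either denominator can do the job of the pretraining data when the number of parameters is proportional to the number of samples. In a Gaussian linear model, neither can. Every rule built on the two frozen models, and every piecewise monotone rule built on the pretrained and current models, has a Kullback–Leibler risk bounded away from the optimum. A rule that uses all three models closes the gap up to a sharp, explicit threshold, beyond which no sample weights close it. With at least two samples per parameter, the threshold is never exceeded. These results follow from a description of which estimators frozen, self-consistent and unrestricted weights can reproduce.

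## 1 INTRODUCTION

Fine-tuning on a small dataset can benefit from mixing in pretraining data (Zhang et al., 2026; Kotha & Liang, 2026), but those data are rarely available. PGIW (Anonymous, 2026) imitates them by giving target sample $i$ the weight

$$1+\alpha\,\frac{P_{\rm pre}(y_i\mid Z_i)}{P_{\rm den}(y_i\mid Z_i)}. \tag{1}$$

In its analysis, the denominator is a conventionally fine-tuned model, which is then frozen. In fixed dimension, this estimator has the same leading-order risk as training on the pretraining data themselves. In its algorithm, the denominator is the current model. This *self-consistent* version is introduced to save a training run.

Neither choice has been examined when parameters and samples are comparable in number, although this is where a prior matters most. The $n$ weights must then steer $d$ coordinates, and each forward pass reveals only a few numbers per sample. We therefore ask: **which models must a weighting rule consult in order to replace the pretraining data?**

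We answer this question for Gaussian linear models. The two denominators turn out to be complementary. The current model lets the weights respond to directions that frozen models cannot see. The frozen fine-tuned model tells the rule at which loss values this response is needed.

We make three contributions.

- **Lower bounds.** No two of the three models suffice at any positive ratio $d/n$, even if (1) is replaced by a general weighting function and $\alpha$ is tuned on all the data. Frozen weights fail even with $(1-\varepsilon)d$ reference models.
- **Algorithm.** A self-consistent rule that consults both frozen models comes within $O(1/\beta)$ of the Bayes risk, where $\beta$ is an exponent on the density ratio.
- **Sharp threshold.** Except possibly at the threshold itself, this rule succeeds whenever any weights do. More generally, whether an estimator based on the sufficient statistic is a weighted fit is decided by its classical $F$-statistic. We compute the critical value for every sequence length.

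## 2 Preliminaries

### 2.1 Model and Risk

There are $n$ target samples $(Z_i,y_i)\in\mathbb R^{m\times d}\times\mathbb R^m$, each consisting of $m$ tokens. The model is $P_\theta(\cdot\mid Z_i)=\mathcal N(Z_i\theta,I_m)$. Stacking the samples gives $Z\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, with $N=nm$. The rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma\succ0$. Throughout, $m$ is fixed and $d/n\to\gamma\in(0,m)$.

We write $r(\theta)=y-Z\theta$ for the residual, $r_i(\theta)\in\mathbb R^m$ for its $i$-th block, and $\ell_i(\theta)=\|r_i(\theta)\|^2/2$. Conventional fine-tuning returns the least squares fit $\hat\theta_{\rm tgt}$.

PGIW uses a common input distribution for all models, and we take it to be the empirical one. The K-L divergence and the Fisher information are then

$$D(\theta,\theta')=\frac{\|Z(\theta-\theta')\|^2}{2n},\qquad J=\frac{Z^\top Z}{n}.$$

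The pretrained parameter $\theta_{\rm pre}$ is known. Given $Z$, the target parameter is $\theta_{\rm tgt}\sim\mathcal N(\theta_{\rm pre},tJ^{-1})$ (Zellner, 1986), so that $t$ is the mean of PGIW's discrepancy. The labels are drawn from $P_{\theta_{\rm tgt}}$, and an estimator has risk $R(\theta)=\mathbb E\,D(\theta_{\rm tgt},\theta)$.

### 2.2 The Ideal Estimator

With infinite pretraining data, PGIW's balancing weight is $\alpha^*=1/(tn)$. We hold $\alpha^*\in(0,\infty)$ fixed and put $\lambda=\alpha^*/(1+\alpha^*)$. The estimator that importance weighting tries to imitate is

$$\hat\theta_{\rm mix}=\arg\max_\theta\sum_i\Big[\log P_\theta(y_i\mid Z_i)+\alpha^*\,\mathbb E_{y'\sim P_{\rm pre}(\cdot\mid Z_i)}\log P_\theta(y'\mid Z_i)\Big]=(1-\lambda)\hat\theta_{\rm tgt}+\lambda\theta_{\rm pre}.$$

By Gaussian conjugacy, this is the posterior mean. Every estimator therefore satisfies

$$R(\theta)=R^*+\mathbb E\,D(\theta,\hat\theta_{\rm mix}),\qquad R^*=\frac{d}{2n(1+\alpha^*)}. \tag{2}$$

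The value $R^*$ is the infinite-pretraining limit of the optimal risk derived for PGIW.

### 2.3 Problem Formulation

A vector $w\in[0,\infty)^n$ is *admissible* if $\sum_iw_i\ell_i$ has a unique minimizer, which we denote by $\hat\theta_w$.

Let $S=[Z\ y]^\top[Z\ y]$ be the sufficient statistic. An estimator is *invariant* if it depends on the target data only through $S$. Examples are $\theta_{\rm pre}$, $\hat\theta_{\rm tgt}$, $\hat\theta_{\rm mix}$, penalized least squares, replay of a fixed dataset, and early-stopped full-batch gradient descent.

**Weighting rules.** A rule has invariant *references* $\theta^{(1)},\dots,\theta^{(K)}$, with $K\ge1$. From $S$ and the vectors $r(\theta^{(1)}),\dots,r(\theta^{(K)})$, it chooses functions $\phi_1,\dots,\phi_n:[0,\infty)\to[0,\infty)$ in any measurable way. We require only that, for each $i$, the half-line splits into at most $H$ intervals on which $\phi_i$ is monotone.

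An *output* of the rule is any $\theta$ such that

$$\theta=\hat\theta_w,\qquad w_i=\alpha_0+\alpha_1\phi_i(\ell_i(\theta)), \tag{3}$$

where $w$ is admissible and $\alpha_0,\alpha_1\ge0$ may depend on all the data. The rule is *frozen* if each $\phi_i$ is a constant, and *self-consistent* in general.

The estimator analyzed by PGIW is frozen, with references $\theta_{\rm pre}$ and $\hat\theta_{\rm tgt}$. The stationary points of its algorithm are outputs of a self-consistent rule with the single reference $\theta_{\rm pre}$ and $H=1$. This holds whether or not gradients pass through the density ratio.

## 3 Importance Weighting with Both Denominators

### 3.1 Theory of the Attainable Risk

Let $X$ be standard normal, and let $\chi$ be an independent chi variable with $m$ degrees of freedom. Put $\mu(k)=\mathbb E[\chi(X-k\chi)_+]$. For $0<\gamma<1$, define

$$\Lambda_m(\gamma)=\frac{\mu(-k)}{\mu(k)},\qquad\text{where }\ \mathbb P(X>k\chi)=\gamma, \tag{4}$$

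and set $\Lambda_m(\gamma)=0$ for $\gamma\ge1$. Since $\mu$ decreases continuously from $\infty$ to $0$, so does $\Lambda_m$ on $(0,1)$. Moreover, $\Lambda_m(1/2)=1$.

**Theorem 1.** *(proved in Appendix B.5) Fix $m,\gamma,\alpha^*,H$. There are constants $c,C>0$ such that the following hold as $n\to\infty$.*

*(a) Every output of a frozen rule with references $\theta_{\rm pre},\hat\theta_{\rm tgt}$ has risk at least $R^*+c$.*

*(b) The same holds for a self-consistent rule with only one of these two references.*

*(c) If $\lambda<\Lambda_m(\gamma)$, the self-consistent rule (6), which uses both references, has risk at most $R^*+C/\beta+o(1)$ for every $\beta>0$.*

*(d) If $\lambda>\Lambda_m(\gamma)$, then $R(\hat\theta_w)\ge R^*+c$ for every data-dependent admissible $w$.*

**Remark 2.** Part (a) is consistent with the fixed-dimensional analysis of PGIW, because $c$ depends on $\gamma$. It shows that no change to the formula (1), using the same two frozen models, extends that analysis to $\gamma>0$.

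### 3.2 Which Estimators Can Weights Reproduce?

Theorem 1 follows from two results about arbitrary invariant estimators. Define the standardized squared distance

$$F(\theta,\theta')=\frac{\|Z(\theta-\theta')\|^2/d}{\|r(\hat\theta_{\rm tgt})\|^2/(N-d)},\qquad F(\theta)=F(\theta,\hat\theta_{\rm tgt}). \tag{5}$$

Thus $F(\theta)$ is the usual $F$-statistic for testing the value $\theta$.

Both results use only that $[Z\ y]$ has full column rank and a law invariant under left multiplication by orthogonal matrices. In particular, they also hold for any fixed $\theta_{\rm tgt}$. "W.h.p." means with conditional probability at least $1-e^{-cn}$ given $S$, for large $n$. All constants depend only on $m,\gamma,\varepsilon$.

**Theorem 3.** *(proved in Appendix B.2) Fix $\varepsilon\in(0,1)$. There are $W,c>0$ such that the following hold for every invariant estimator $\tilde\theta$.*

*(a) If $F(\tilde\theta)\le\Lambda_m(\gamma)-\varepsilon$, then w.h.p. $\tilde\theta=\hat\theta_w$ for some $w\in[1,W]^n$.*

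*(b) If $\Lambda_m(\gamma)+\varepsilon\le F(\tilde\theta)\le1/\varepsilon$, then w.h.p. $F(\hat\theta_w,\tilde\theta)\ge c$ for all admissible $w$.*

Below the threshold, suitable weights exist. The next result shows that a rule usually cannot find them.

**Theorem 4.** *(proved in Appendix B.3) Fix $\varepsilon\in(0,1)$, and let $\tilde\theta$ be invariant with $\varepsilon\le F(\tilde\theta)\le1/\varepsilon$. Suppose that either*

*(a) the rule is frozen and $K\le(1-\varepsilon)d$; or*

*(b) $K,H\le1/\varepsilon$, and $F(\theta',\tilde\theta)\ge\varepsilon$ for every affine combination $\theta'$ of the references.*

*Then w.h.p. every output $\theta$ of the rule satisfies $F(\theta,\tilde\theta)\ge c$.*

Part (a) applies even when $\tilde\theta$ is itself a reference. The only invariant estimator with bounded $F$-statistic that frozen weights can reproduce is thus conventional fine-tuning. The range of $K$ is essentially optimal, since $d+1$ affinely independent references reveal the whole dataset.

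### 3.3 The Algorithm

Let $P_{\rm mix}(\cdot\mid Z_i)\propto P_{\rm pre}(\cdot\mid Z_i)^{\lambda}P_{\hat\theta_{\rm tgt}}(\cdot\mid Z_i)^{1-\lambda}$ be the normalized geometric mean of the two frozen predictions. We train to a fixed point with the weights

$$w_i(\theta)=\left(\frac{P_{\rm mix}(y_i\mid Z_i)}{P_\theta(y_i\mid Z_i)}\right)^{\beta}. \tag{6}$$

In our model $P_{\rm mix}=P_{\hat\theta_{\rm mix}}$, so the following deterministic statement applies.

**Proposition 5.** *(proved in Appendix B.4) For any $\tilde\theta$ and $\beta>0$, the weights $w_i(\theta)=e^{\beta(\ell_i(\theta)-\ell_i(\tilde\theta))}$ have a unique fixed point $\theta_\beta$, and $D(\theta_\beta,\tilde\theta)\le4D(\tilde\theta,\hat\theta_{\rm tgt})$. If $\tilde\theta=\hat\theta_w$ for some $w\in[1,W]^n$, then*

$$D(\theta_\beta,\tilde\theta)\le\frac{W\log W}{\beta}.$$

The residual of an affine combination of references is the same combination of their residuals. Proposition 5 is therefore a converse to Theorem 4(b). Among invariant estimators with $F$ bounded and away from $0$ and $\Lambda_m(\gamma)$, self-consistent rules can approach precisely those that lie asymptotically in the affine hull of their references and have $F<\Lambda_m(\gamma)$.

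The mechanism is amplification. Small changes of the current model carry information about all $d$ directions, and a steep $\phi_i$ turns them into changes of order one in the weights. A monotone function with a given range can be steep only on a short set. The rule must therefore know in advance where $\ell_i(\theta)$ will land.

## 4 Evaluation of the Threshold

Write $(X,\chi)=\varrho(\cos\psi,\sin\psi)$ and $k=\cot\varphi$. The angle $\psi\in(0,\pi)$ is independent of $\varrho$ and has density proportional to $\sin^{m-1}\psi$. Hence $\gamma=\mathbb P(\psi<\varphi)$ and

$$\Lambda_m(\gamma)=\frac{I_m(\pi-\varphi)}{I_m(\varphi)},\qquad I_m(\varphi)=\int_0^\varphi\sin^m\psi\,\sin(\varphi-\psi)\,d\psi .$$

Since $I_1(\varphi)=(\sin\varphi-\varphi\cos\varphi)/2$ and $I_2(\varphi)=(1-\cos\varphi)^2/3$, we obtain

$$\Lambda_1(\gamma)=\frac{1+\pi(1-\gamma)\cot\pi\gamma}{1-\pi\gamma\cot\pi\gamma},\qquad \Lambda_2(\gamma)=\Big(\frac{1-\gamma}{\gamma}\Big)^2\qquad(0<\gamma<1).$$

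Table 1: The value of $\alpha^*$ above which no weights attain $R^*$, computed from these formulas.

| $d/n$ | $\le0.5$ | 0.55 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $m=1$ | $\infty$ | 1.560 | 0.580 | 0.068 | 0.0034 |
| $m=2$ | $\infty$ | 2.025 | 0.800 | 0.125 | 0.0125 |

**Sequence weights and token weights.** For every $m$, two sequences per parameter suffice for every $\alpha^*$. One sequence per parameter suffices for none, however long the sequences are. Weighting tokens separately replaces $\Lambda_m(\gamma)$ by $\Lambda_1(\gamma/m)$, so two tokens per parameter then suffice.

## 5 Related Work

**Weighted fine-tuning.** Our question and benchmark come from PGIW (Anonymous, 2026), whose balancing weight builds on Zhang et al. (2026). FLOW (Sanyal et al., 2025) and PriFT (Wang et al., 2026) use frozen weights, while Wu et al. (2025) weight by the current likelihood. Shu et al. (2026) and Hu et al. (2026) identify the population distributions that frozen weights induce. Our obstruction instead comes from having few samples per parameter. Du & Patil (2024) relate weighting to ridge regularization in proportional dimension, for weights asymptotically free of the features. Our weights may depend on both features and labels.

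The objective behind (6) is a tilted loss (Li et al., 2021) applied to the excess loss over a reference, a quantity also used by Mindermann et al. (2022) and Xie et al. (2023). We claim its analysis rather than its form. Celentano & Montanari (2022) prove a gap to the Bayes risk for a different class, least squares with convex penalties.

**Weighted fits and separability.** Gilstein & Leamer (1983) describe the set of weighted regression estimates through residual signs. For $m=1$ and a *nonrandom* parameter, membership in this set is a linear separability problem with probit labels. That case belongs to the theory of Wendel (1962), Cover (1965), Györgyi & Tishby (1990) and Candès & Sur (2020), and concerns $F\ge1$ asymptotically. Theorem 3 covers all $m$ and estimators computed from the same data. This includes the range $F<1$, where $\hat\theta_{\rm mix}$ lies. Its proof follows the conic approach of Candès & Sur and uses Gordon's comparison inequality. We know of no earlier counterpart to Theorem 4.

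## 6 Conclusion

We determined what importance weights must consult in order to replace pretraining data in a high-dimensional Gaussian linear model. Each of PGIW's denominators leaves a constant excess risk when used alone. Together they attain the Bayes risk when $\alpha^*/(1+\alpha^*)<\Lambda_m(\gamma)$, and no weighting attains it when the inequality is reversed.

## REFERENCES

Anonymous. Prior-guided importance weighting for supervised fine-tuning of multimodal large language models. Submitted to ICLR 2027, 2026.

K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 1993.

E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 2020.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

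T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

J.-H. Du and P. Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.

C. Z. Gilstein and E. Leamer. The set of weighted regression estimates. *JASA*, 1983.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

G. Györgyi and N. Tishby. Statistical theory of learning a rule. In *Neural Networks and Spin Glasses*, 1990.

Y. Hu, X. Zhou, Y. Wu, and J. Huang. Self-privileged fine-tuning. arXiv:2611.04632, 2026.

S. Kotha and P. Liang. Replaying pre-training data improves fine-tuning. arXiv:2603.04964, 2026.

T. Li, A. Beirami, M. Sanjabi, and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.

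S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

S. Sanyal, H. Prairie, R. Das, A. Kavis, and S. Sanghavi. Upweighting easy samples in fine-tuning mitigates forgetting. *ICML*, 2025.

Y. Shu, C. Wei, H. Lin, S. Qiu, and H. Xiong. Reference-sampled Boltzmann projection for KL-regularized RLVR. arXiv:2605.02469, 2026.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

K. Wang, S. Li, M. Salzmann, and P. Frossard. PriFT: Guiding supervised fine-tuning with pretrained priors. arXiv:2606.09396, 2026.

J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

Y. Wu et al. On the generalization of SFT: A reinforcement learning perspective with reward rectification. arXiv:2508.05629, 2025.

S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*, 2023.

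A. Zellner. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 1986.

Q. Zhang et al. Unified optimization of source weights and transfer quantities in multi-source transfer learning: An asymptotic framework. arXiv:2601.10779, 2026.

## APPENDIX

## A Notation

Vectors in $\mathbb R^N$ consist of $n$ blocks of length $m$. We write $w\odot x=(w_ix_i)_{i\le n}$. For $B\subset[n]$, the restriction of $x$ to the blocks in $B$ is $x_B$, and $\mathbb R^B$ is the subspace of vectors supported on those blocks. The orthogonal projection onto a subspace $E$ is $P_E$.

In B.1–B.3 we condition on $S$. There, $o(1)$ denotes a quantity whose absolute value is w.h.p. below any fixed positive constant. By Bernstein's inequality, an average of $n$ i.i.d. sub-exponential variables equals its mean up to $o(1)$.

## B Proof

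### B.1 Geometric Reduction

Let $L$ be the column space of $Z$, and put $e=r(\hat\theta_{\rm tgt})$ and $r=r(\tilde\theta)$. Then $e\perp L$ and $r-e\in L$. For admissible $w$, the normal equations give

$$\theta=\hat\theta_w\iff w\odot r(\theta)\perp L .$$

Rescale the data so that $\|r\|^2=N$, and put

$$\tau^2=\frac{\|r-e\|^2}{\|e\|^2}=\frac{d}{N-d}F(\tilde\theta).$$

In each case considered, $\tau$ is bounded. Hence $F(\theta,\tilde\theta)$ and $\|r(\theta)-r\|^2/n$ agree up to constant factors. If $\tau=0$, uniform weights reproduce $\tilde\theta$, so we assume $\tau>0$.

Let $u_1=r/\sqrt N$, and let $u_2\perp u_1$ be the unit vector for which $e$ is a positive multiple of $u_1+\tau u_2$. Then $L=\mathbb R(\tau u_1-u_2)\oplus M$, where $M\perp u_1,u_2$. By rotation invariance, $(u_1,u_2)$ is a uniform orthonormal pair, and $M$ is a uniform $(d-1)$-dimensional subspace of its orthogonal complement.

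We may therefore take independent standard Gaussian $\xi,\zeta\in\mathbb R^N$ and $G\in\mathbb R^{N\times(d-1)}$ such that $(u_1,u_2)$ is the Gram–Schmidt orthonormalization of $(\xi,\zeta)$ and $M$ is the range of $\Pi G$. Here $\Pi$ projects onto $\{\xi,\zeta\}^\perp$. Both $\|r-\xi\|$ and $\|\sqrt Nu_2-\zeta\|$ are $o(\sqrt n)$, and

$$v\perp L\iff\langle u_2,v\rangle=\tau\langle u_1,v\rangle\ \text{ and }\ G^\top\Pi v=0. \tag{7}$$

Let $g\in\mathbb R^N$ and $g'\in\mathbb R^{d-1}$ be further independent standard Gaussian vectors.

**Lemma 6.** *For a fixed compact $T\subset\mathbb R^N$, put $h_T=\sup_{v\in T}\{\langle g,v\rangle-\|v\|\|g'\|\}$. Then $\mathbb P(0\in G^\top T)\le2\,\mathbb P(h_T\ge-1)$. If $T$ is convex, then also $\mathbb P(0\notin G^\top T)\le2\,\mathbb P(h_T\le0)$.*

*Proof.* The claims are trivial for empty $T$. The Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015) states that, for compact $U,U'$ and real $s$,

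$$\mathbb P\Big(\min_{x\in U}\max_{z\in U'}x^\top Gz<s\Big)\le2\,\mathbb P\Big(\min_{x\in U}\max_{z\in U'}\big\{\|z\|\langle g,x\rangle+\|x\|\langle g',z\rangle\big\}\le s\Big).$$

For the first claim, take $U=T$, take $U'$ to be the unit sphere, set $s=1$, and replace $g$ by $-g$.

For the second, $0\notin G^\top T$ implies $\min_{\|z\|=1}\max_{v\in T}v^\top Gz<0$ by separation. Apply the theorem to $G^\top$ with $s=0$. The min–max on the right is at least $h_T$. □

We use two facts about a standard Gaussian $\omega\in\mathbb R^N$.

- **(G1)** For every $\varepsilon'>0$ there is $\eta>0$ such that w.h.p. $\|\omega_B\|\le\varepsilon'\sqrt n$ whenever $|B|\le\eta n$. This follows from $\|\omega_B\|^2\le s|B|+\sum_i(\|\omega_i\|^2-s)_+$ with $s$ large.
- **(G2)** For every $\eta>0$ there is $c_\eta>0$ such that w.h.p. $\|\omega_B\|\ge2c_\eta\sqrt n$ whenever $|B|\ge\eta n/2$. Indeed, w.h.p. at most $\eta n/4$ blocks have norm below a suitable constant.

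Let $\hat\xi_i=\xi_i/\|\xi_i\|$, and define $\omega^+$ by $\omega_i^+=\langle\omega_i,\hat\xi_i\rangle_+\,\hat\xi_i$. Let $T_\delta$ be the closure of the set of unit vectors of the form $w\odot r'$, with $w\ge0$ and $\|r'-\xi\|\le\delta\sqrt n$. This set depends only on $\xi$ and shrinks as $\delta$ decreases.

**Lemma 7.** *Fix $\varepsilon'>0$ and a standard Gaussian $\omega$, possibly correlated with $\xi$. For every sufficiently small fixed $\delta>0$, the following hold w.h.p.*

*(i) $\langle\omega-\omega^+,v\rangle\le\varepsilon'\sqrt n$ for all $v\in T_\delta$.*

*(ii) If $w$ is admissible and $\|r(\hat\theta_w)-r\|\le\delta\sqrt n/2$, then $v=w\odot r(\hat\theta_w)$ is nonzero and $v/\|v\|\in T_\delta\cap L^\perp$.*

*Proof.* (i) By continuity, it suffices to treat unit vectors $v=w\odot r'$. For small $\eta$, put $B=\{i:\|r_i'-\xi_i\|>\eta\|\xi_i\|/2\}$. If $\delta\le\eta c_\eta$, then (G2) gives $|B|\le\eta n$. Outside $B$, the direction of $r_i'$ is within $\eta$ of $\hat\xi_i$.

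The vector $x=\omega-\omega^+$ satisfies $\langle x_i,\hat\xi_i\rangle\le0$ and $\|x_i\|\le\|\omega_i\|$. Hence $\langle x,v\rangle\le\eta\|\omega\|+\|\omega_B\|$. By (G1), this is at most $\varepsilon'\sqrt n$ for small $\eta$.

(ii) An admissible $w$ has at least $d/m$ positive entries. We have $\|r(\hat\theta_w)-\xi\|\le\delta\sqrt n$, so by (G2) the residual cannot vanish on that many blocks. The rest follows from the normal equations. □

### B.2 Proof of Theorem 3

**A common certificate.** Fix $p\in(0,1)$, and let $k$ satisfy $\mathbb P(X>k\chi)=p$. Put

$$\mu=\mu(k),\qquad\nu=\mu(-k)=\mu+mk,\qquad\tau_p^2=\frac{p}{m-p}\Lambda_m(p)=\frac{p\nu}{(m-p)\mu}.$$

For $Y=(X-k\chi)_+$, Gaussian integration by parts gives $\mathbb E[XY]=p$, and so $\mathbb EY^2=p-k\mu$. The variables $X$ and $\chi/\sqrt m$ are orthonormal, and $Y$ is not in their span. Bessel's inequality gives $p-k\mu>p^2+\mu^2/m$, that is, $\mu\nu<mp(1-p)\le p(m-p)$. We can thus define $a,b\in(0,1)$ and a Gaussian vector $\omega$ by

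$$b^2=\frac{\mu\nu}{p(m-p)},\qquad a^2=1-b^2,\qquad\omega=ag+b\zeta-k\xi .$$

These definitions imply $bp/\mu=\tau_p=\nu/(b(m-p))$.

The variables $\langle g_i,\hat\xi_i\rangle$, $\langle\zeta_i,\hat\xi_i\rangle$ and $\|\xi_i\|$ are independent, and $\|\omega_i^+\|$ has the law of $Y$. Up to errors $o(n)$,

$$\langle g,\omega^+\rangle=apn,\qquad\langle\zeta,\omega^+\rangle=bpn,\qquad\langle\xi,\omega^+\rangle=\mu n,\qquad\|\omega^+\|^2=(p-k\mu)n. \tag{8}$$

Consequently,

$$\omega^+=\Pi\omega^++\frac\mu m\xi+\frac{bp}m\zeta+o(\sqrt n),\qquad\frac{\|\Pi\omega^+\|^2}n=p-\frac{\mu\nu}m-\frac{b^2p^2}m+o(1)=a^2p+o(1). \tag{9}$$

We also have $\|g-\Pi g\|=o(\sqrt n)$ and $\|g'\|^2=\gamma n+o(n)$.

**Part (a).** The hypothesis forces $\gamma<1$. By continuity, there are constants $p\in(\gamma,1)$ and $\tau_0$ with $\tau\le\tau_0<\tau_p$ for large $n$. By (8) and (9),

$$\langle u_2-\tau_0u_1,\omega^+\rangle=\big((\tau_p-\tau_0)\mu+o(1)\big)\sqrt{n/m},$$

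$$\langle g,\Pi\omega^+\rangle-\|\Pi\omega^+\|\|g'\|=\big(a\sqrt p(\sqrt p-\sqrt\gamma)+o(1)\big)n .$$

Both leading constants are positive.

Write $\omega^+=w^*\odot\xi$, and clip the entries of $w^*$ to $[1/\Gamma,\Gamma]$. This changes block $i$ by at most $\|\omega_i^+\|+\|\xi_i\|$, and the change tends to zero as $\Gamma\to\infty$. By dominated convergence and Bernstein's inequality, the total change is w.h.p. an arbitrarily small multiple of $\sqrt n$ when $\Gamma$ is a large constant. Both displayed quantities therefore remain positive for the clipped vector.

It follows that w.h.p. $h_{\Pi T}>0$ for the compact convex set

$$T=\{v=w\odot\xi:\ w\in[1/\Gamma,\Gamma]^n,\ \langle u_2-\tau_0u_1,v\rangle\ge0\}.$$

Apply Lemma 6 conditionally on $(\xi,\zeta)$ and take expectations. W.h.p. some $v\in T$ satisfies $G^\top\Pi v=0$.

This equation holds on the whole segment from $v$ to $\xi$. The functional $\langle u_2-\tau u_1,\cdot\rangle$ is nonnegative at $v$, because $\langle u_1,v\rangle>0$, and it is negative at $\xi$. So it vanishes somewhere on the segment. By (7), that point is orthogonal to $L$. Its weights lie in $[1/\Gamma,\Gamma]$, and $r$ is a positive multiple of $\xi$. This proves (a) with $W=\Gamma^2$.

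**Part (b).** There are now constants $p<\min(\gamma,1)$ and $\tau_0$ with $\tau\ge\tau_0>\tau_p$. When $\gamma\ge1$, this uses $m\ge2$, so that $\tau_p\to0$ as $p\uparrow1$.

Let $T'$ consist of those $v\in T_\delta$ with $\langle u_2,v\rangle=\tau\langle u_1,v\rangle$. For $v\in T'$, put $x=\langle u_1,v\rangle$. Below, $C$ does not depend on $\varepsilon'$.

Lemma 7(i) applied to $-\xi$ gives $x\ge-C\varepsilon'$. Applied to $\omega/\sqrt{1+k^2}$ and combined with (9), it gives

$$a\langle g,\Pi v\rangle\le a\sqrt{pn}\,\|\Pi v\|-\frac{b(m-p)}m\langle\zeta-\tau_p\xi,v\rangle+C\varepsilon'\sqrt n .$$

Put $\kappa=b(m-p)/(a\sqrt m)$. Since $\tau$ is bounded and $x\ge|x|-2C\varepsilon'$, we get, uniformly on $T'$ and with a larger $C$,

$$\frac{\|\Pi v\|\|g'\|-\langle g,\Pi v\rangle}{\sqrt n}\ge(\sqrt\gamma-\sqrt p)\|\Pi v\|+\kappa(\tau_0-\tau_p)|x|-C\varepsilon'.$$

We also have $\|\Pi v\|^2+(1+\tau^2)x^2=1$. For small $\varepsilon'$, the right side therefore exceeds a positive constant, so w.h.p. $h_{\Pi T'}<-1$. Lemma 6 and (7) show that w.h.p. $T_\delta\cap L^\perp=\emptyset$. Lemma 7(ii) completes the proof. □

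### B.3 Proof of Theorem 4

Here $\tau$ lies in a fixed compact subset of $(0,\infty)$. In both cases, $K\le(1-\varepsilon)d$ for large $n$.

Let $\mathcal F$ be the $\sigma$-field generated by the reference residuals. Let $\mathcal G$ be generated by $\mathcal F$, $e$, $r$, and auxiliary randomness independent of the data. We first show that the weighted residual of a nearby fit cannot be predicted from $\mathcal G$.

**Lemma 8.** *There are $\eta_0,\delta_0>0$ with the following property. Let $\mathcal X$ be a $\mathcal G$-measurable family of at most $n^3$ vectors. W.h.p., no $v\in T_{\delta_0}\cap L^\perp$ lies within distance $\eta_0$ of a subspace $\mathbb Rx+\mathbb R^B$ with $x\in\mathcal X$ and $|B|\le\eta_0n$.*

*Proof.* Let $\omega=\pm(\xi+\tau\zeta)/\sqrt{1+\tau^2}$, so that $\omega=\pm\sqrt N\,e/\|e\|+o(\sqrt n)$. For either sign, the negative part of $\langle\omega_i,\hat\xi_i\rangle$ has second moment bounded below, uniformly in $\tau$. Hence w.h.p. $\|\omega^+\|^2\le N-cn$.

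By Lemma 7(i), $\langle\omega,v\rangle\le\|\omega^+\|+\varepsilon'\sqrt n$ on $T_{\delta_0}$ for small $\delta_0$. Taking $\varepsilon'$ small gives a constant $c_2>0$ such that w.h.p.

$$\operatorname{dist}(v,\mathbb Re)\ge c_2\quad\text{for all }v\in T_{\delta_0}. \tag{10}$$

Let $V$ be the span of $e$, $r$ and the reference residuals. Every residual lies in $e+L$, so $V=\mathbb Re\oplus(V\cap L)$. The subspace $M'=L\cap V^\perp$ has dimension at least $d-K-1\ge\varepsilon d-1$.

Given $\mathcal G$, the law of the data is invariant under rotations that fix $V$ pointwise. Thus $M'$ is uniform in $V^\perp$. For a fixed unit vector $u\in V^\perp$, it follows that $\|P_{M'}u\|\ge2c_0$ with probability at least $1-e^{-c_1n}$, where $c_0,c_1$ depend only on $m,\gamma,\varepsilon$.

The unit sphere of $P_{V^\perp}(\mathbb Rx+\mathbb R^B)$ has a $c_0$-net of size at most $(3/c_0)^{m\eta_0n+1}$. There are at most $\exp(\eta_0n(1+\log(1/\eta_0)))$ sets $B$. For small $\eta_0$, a union bound shows that w.h.p.

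$$\|P_{M'}z\|\ge c_0\|P_{V^\perp}z\|\quad\text{for all }x\in\mathcal X,\ |B|\le\eta_0n,\ z\in\mathbb Rx+\mathbb R^B.$$

Suppose $v\perp L$ and $\|v-z\|\le\eta_0$ for such a $z$. Then $\|P_{M'}z\|\le\eta_0$, so $\operatorname{dist}(v,V)\le\eta_0(1+1/c_0)$. Since $v\perp L$, its projection onto $V$ is a multiple of $e$. For small $\eta_0$, this contradicts (10). □

We now show that a nearby output of the rule would be predictable. Put $\eta=\eta_0/4$. The constants $A,s_{\max},h,\delta$ are chosen below in that order, with $\delta\le\delta_0$.

Suppose an output has weights $w$ and residual $r'$ with $\|r'-r\|\le\delta\sqrt n/2$. Put $v=w\odot r'$. By Lemma 7(ii), $v/\|v\|\in T_{\delta_0}\cap L^\perp$.

**Step 1: rounding the weights.** Let $B_0$ index the $\lfloor\eta n\rfloor$ largest weights. If the smallest of these is zero, then $v\in\mathbb R^{B_0}$, which Lemma 8 excludes. Otherwise, rescale $(\alpha_0,\alpha_1)$ so that this weight equals a large integer $A$, and put $q_i=\min\{\lfloor w_i\rfloor,A\}$.

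For $\delta\le\min(c_\eta,1)$, fact (G2) gives $\|v\|\ge A\|r'_{B_0}\|\ge Ac_\eta\sqrt n$. Outside $B_0$ we have $|w_i-q_i|\le1$, so

$$\|(v-q\odot r)_{B_0^c}\|\le\|r'\|+A\|r'-r\|\le(2\sqrt m+A\delta)\sqrt n\le\eta_0\|v\| \tag{11}$$

when $A$ is large and $\delta$ is small.

It remains to construct a $\mathcal G$-measurable list of $O(n^2)$ vectors $\bar q$ such that, w.h.p., every such $q$ agrees with a list member outside $3\eta n$ indices. Then (11) contradicts Lemma 8, applied to the vectors $\bar q\odot r$.

**Step 2: frozen rules.** The numbers $\phi_i$ are $\mathcal F$-measurable. The vector $q$ is determined by the signs of $\alpha_0+\alpha_1\phi_i-l$, for $i\le n$ and $1\le l\le A$. These $An$ lines cut the $(\alpha_0,\alpha_1)$-plane into $O(n^2)$ faces. Listing the resulting vectors proves (a).

**Step 3: anti-concentration in case (b).** Let $V_0$ be the span of the reference residuals, and write $r=P_{V_0}r+\rho\sqrt N\,u$ with $\|u\|=1$. The number $\rho$ and the vector $P_{V_0}r$ are $\mathcal F$-measurable, because $S$ determines all inner products of residuals.

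We claim that $\rho\ge\rho_0$ for a constant $\rho_0>0$. Write $P_{V_0}r=\sum_jb_jr(\theta^{(j)})$ and $\bar b=\sum_jb_j$. Projecting onto $L^\perp$ gives $|1-\bar b|\,\|e\|\le\rho\sqrt N$, so $|1-\bar b|\le C\rho$. For small $\rho$, the vector $P_{V_0}r/\bar b$ is the residual of an affine combination of the references, and it lies within $C'\rho\sqrt N$ of $r$. The hypothesis of (b) thus bounds $\rho$ from below.

Given $\mathcal F$, the vector $u$ is uniform on the unit sphere of $V_0^\perp$. Multiply it by an independent chi variable with $N-\dim V_0$ degrees of freedom, and add an independent standard Gaussian vector in $V_0$. The result $\xi'$ is standard Gaussian, independent of $\mathcal F$, and $\mathcal G$-measurable. Since $K$ is bounded, $\bar r=P_{V_0}r+\rho\xi'$ satisfies $\|\bar r-r\|=o(\sqrt n)$.

Given $\mathcal F$, the variables $s_i=\|\bar r_i\|$ are independent. Their densities are at most $4m^{1/4}/\rho_0$, because every convex body in $\mathbb R^m$ has standard Gaussian surface area at most $4m^{1/4}$ (Ball, 1993).

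**Step 4: the list in case (b).** Choose $s_{\max}$ with $2m/s_{\max}^2\le\eta$. W.h.p., at most $\eta n$ indices have $s_i>s_{\max}$. Put

$$Q_i(s)=\min\{\lfloor\alpha_0+\alpha_1\phi_i(s^2/2)\rfloor,A\},$$

where the rescaling of B.1 is absorbed into $\phi_i$. Then $q_i=Q_i(\|r_i'\|)$.

For a mesh $h>0$, call the array $(Q_i(jh):i\le n,\ 0\le jh\le s_{\max}+2h)$ a *pattern*. As in Step 2, varying $(\alpha_0,\alpha_1)$ produces an $\mathcal F$-measurable collection of $O(n^2)$ patterns. For each pattern, we put on the list the vector with $\bar q_i=Q_i(\lfloor s_i/h\rfloor h)$ when $s_i\le s_{\max}$, and $\bar q_i=0$ otherwise.

Fix a pattern and an index $i$. Mark the finite endpoints of the monotonicity intervals of $s\mapsto\phi_i(s^2/2)$, including $0$. Also mark each grid point at which row $i$ of the pattern differs from its next entry. There are at most $H(A+2)$ marks, and they are $\mathcal F$-measurable.

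By Step 3, for small $h$ the conditional probability that $s_i$ lies within $2h$ of a mark is at most $\eta/2$. By Hoeffding's inequality and a union bound, w.h.p. every pattern has at most $\eta n$ such indices.

Finally, w.h.p. $\|r'-\bar r\|\le\delta\sqrt n$. For $\delta\le h\sqrt\eta$, at most $\eta n$ indices therefore have $|\,\|r_i'\|-s_i|>h$.

Take the pattern of the supposed output, and an index $i$ outside these three exceptional sets. With $j=\lfloor s_i/h\rfloor$, the interval $[(j-1)h,(j+2)h]$ contains $\|r_i'\|$ and no mark. On this interval $Q_i$ is monotone and has equal values at both ends, so it is constant. Hence $q_i=\bar q_i$, which proves (b). □

### B.4 Proof of Proposition 5

The function $\Psi(\theta)=\frac1n\sum_ie^{\beta(\ell_i(\theta)-\ell_i(\tilde\theta))}$ is coercive and strictly convex, because $Z$ has full column rank. Its stationarity equation is the fixed-point equation. Thus $\theta_\beta$ exists, is unique, and satisfies $\Psi(\theta_\beta)\le\Psi(\tilde\theta)=1$.

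Put $x_i=\beta(\ell_i(\theta_\beta)-\ell_i(\tilde\theta))$. Jensen's inequality gives $\sum_ix_i\le0$, which says that $D(\theta_\beta,\hat\theta_{\rm tgt})\le D(\tilde\theta,\hat\theta_{\rm tgt})$. The triangle inequality for $\sqrt D$ gives the first bound.

Now suppose $\tilde\theta=\hat\theta_w$ with $w\in[1,W]^n$. Put $\pi_i=w_i/\sum_jw_j$, so that $1/W\le n\pi_i\le W$. Jensen's inequality gives

$$\sum_i\pi_i\big(x_i-\log(n\pi_i)\big)\le\log\Psi(\theta_\beta)\le0.$$

Since $\tilde\theta$ minimizes the quadratic $\sum_i\pi_i\ell_i$, we conclude that

$$\log W\ge\sum_i\pi_ix_i=\frac\beta2\sum_i\pi_i\|Z_i(\theta_\beta-\tilde\theta)\|^2\ge\frac\beta W\,D(\theta_\beta,\tilde\theta).\qquad\square$$

### B.5 Proof of Theorem 1

The prior depends on $Z$ only through $Z^\top Z$, so the law of $[Z\ y]$ is rotation invariant.

Given $Z$, we have $Z(\hat\theta_{\rm tgt}-\theta_{\rm pre})\sim\mathcal N(0,P_L/\lambda)$ and $\|r(\hat\theta_{\rm tgt})\|^2\sim\chi^2_{N-d}$. The denominator in (5) therefore tends to $1$ in probability, and the common ratio $D/F$ tends to $\gamma/2$. Likewise, in probability,

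$$F(\hat\theta_{\rm mix})\to\lambda>0,\qquad F(\theta_{\rm pre},\hat\theta_{\rm mix})\to\frac{(1-\lambda)^2}{\lambda}>0 .$$

Take $\tilde\theta=\hat\theta_{\rm mix}$ and a small $\varepsilon$. For parts (a), (b) and (d), apply Theorems 4(a), 4(b) and 3(b), respectively. In each case $D(\theta,\hat\theta_{\rm mix})$ exceeds a positive constant with probability tending to one, and (2) gives the claim.

For part (c), Theorem 3(a) supplies weights in $[1,W]^n$ outside an event $E_n$ whose probability tends to zero. By (2) and Proposition 5,

$$R(\theta_\beta)-R^*\le\frac{W\log W}\beta+4\,\mathbb E\big[D(\hat\theta_{\rm mix},\hat\theta_{\rm tgt})\mathbf 1_{E_n}\big].$$

The variable $D(\hat\theta_{\rm mix},\hat\theta_{\rm tgt})$ has the law of $\lambda\chi^2_d/(2n)$, so its second moment is bounded. The last term tends to zero by the Cauchy–Schwarz inequality. □

## C Limitations

- **Model.** The proofs use linearity and rotation invariance. They do not cover softmax outputs, and we report no experiments.
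- **Scope of the rules.** The results concern converged, unpenalized fits with nonnegative weights. Rules that inspect per-sample gradients are covered by Theorem 3 but not by Theorem 4.
- **Role of the algorithm.** In a linear model, $\hat\theta_{\rm mix}$ can be computed directly by averaging parameters. Rule (6) shows what weighting can achieve, and is not proposed as a cheaper way to compute it.
- **Constants.** The threshold is exact, but the risk gaps are not explicit. The boundary case $\lambda=\Lambda_m(\gamma)$ is not treated.
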